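# Relay Thinning: Unweighted Coresets with Near-Optimal Single Function Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized kernel thinning (Dwivedi and Mackey, 2022) compresses $n$ points into $s$ equally weighted points that integrate any fixed function in a reproducing kernel Hilbert space (RKHS) with error $O(\sqrt{\log n}/s)$. Later work reduced this to $O(1/s)$, which is optimal for worst-case inputs. We go below $1/s$ in three ways. First, we give an unbiased polynomial-time algorithm whose dimension-free guarantee covers any kernel and any input and contains the $O(1/s)$ bound as a special case. For Matérn kernels and evenly spread inputs, it is minimax optimal up to logarithms. Second, for independent inputs from a density bounded above and below on a cube, we show that unweighted coresets match the best randomized weighted quadrature, up to logarithms and the sampling error of the input. The rates are $s^{-1/2-\nu/d}$ for Matérn kernels and $s^{-3/2-\beta}$ for B-spline kernels. Third, for every continuous kernel and every compactly supported target, we prove that error $o(1/s)$ is attainable exactly when the RKHS contains no nonconstant lattice-valued function.

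## 1 Introduction

When a function $f$ is expensive to evaluate, one would like to replace a sample $x_1,\dots,x_n$ approximating a distribution $\mathbb P$ by a much smaller *coreset* of $s$ sample points, chosen without seeing $f$. Write $\mathbb P_{\rm in}$ and $\mathbb P_{\rm out}$ for the empirical distributions of the sample and the coreset. Uniform subsampling makes $|\mathbb P_{\rm in}f-\mathbb P_{\rm out}f|$ of order $s^{-1/2}$. Dwivedi and Mackey (2022, Thm. 1) proved that kernel thinning (KT) achieves, for any kernel $k$ and any fixed $f$ in its RKHS $\mathcal H$,

$$|\mathbb P_{\rm in}f-\mathbb P_{\rm out}f|=O\Big(\|f\|_k\max_i\sqrt{k(x_i,x_i)}\cdot\frac{\sqrt{\log n}}{s}\Big)$$

at any fixed confidence level. The Gram–Schmidt thinning (GS-Thin) of Carrell et al. (2025) removes the logarithm, and those authors show that $1/s$ cannot be improved for worst-case inputs.

These guarantees ignore both the smoothness of $k$ and the geometry of the input. In particular, they need about $\sqrt n$ points to retain the $n^{-1/2}$ accuracy of an i.i.d. sample. We show that polynomially fewer points often suffice, and we determine how many.

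**Our contributions.** First, Sec. 2.1 analyzes *relay thinning*, a polynomial-time algorithm guided by a hierarchy of clusters of the input. Its error has the form $\sqrt{\lambda/s}+\rho/s$, where $\lambda$ is a ridge parameter and $\rho$ is the kernel diameter of the *finest* clusters. The trivial hierarchy recovers the GS-Thin guarantee.

Second, Sec. 2.2 shows that for i.i.d. inputs one may use a hierarchy for $\mathbb P$ itself, so that $\rho$ is no longer limited by the spacing of the sample. This result uses an exhaustive selection rule. Sec. 2.3 derives the polynomial rates of Tab. 1 and matching lower bounds.

Third, Sec. 3 proves an $o(1/s)$ guarantee for every bounded continuous kernel and every target with connected support. For compact supports it gives a necessary and sufficient condition.

| Kernel | KT | GS-Thin | This work | Points needed for error $n^{-1/2}$ |
|---|---|---|---|---|
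| Laplace | $\sqrt{\log n}/s$ | $1/s$ | $s^{-1-1/(2d)}$ | $n^{d/(2d+1)}$ |
| Matérn$(\nu,\gamma)$, $\nu>d/2$ | $\sqrt{\log n}/s$ | $1/s$ | $s^{-1/2-\nu/d}$ | $n^{d/(d+2\nu)}$ |
| B-spline$(2\beta+1,\gamma)$ | $\sqrt{\log n}/s$ | $1/s$ | $s^{-3/2-\beta}$ | $n^{1/(2\beta+3)}$ |

**Table 1: Single function error for i.i.d. inputs from a density bounded above and below on $[0,1)^d$.** The last two columns omit logarithms and are optimal up to them. The new error bounds hold down to the sampling error $n^{-1/2}$ (Cor. 2).

**Related work.** KT originates in Dwivedi and Mackey (2024). Li et al. (2024) and Carrell et al. (2025) use spectral decay to improve its maximum mean discrepancy (MMD) guarantees, but their single function error is no smaller than order $1/s$. Aden-Ali (2026) obtains an optimal sub-Gaussian constant for the underlying balancing problem online. The rates of Tab. 1 cannot follow from any MMD bound, since the optimal MMD exponents for these kernels are smaller by $1/2$.

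Fast randomized rates go back to Bakhvalov (1959). They are attained with unequal weights by control variates (e.g., Migliorati and Nobile, 2022), and with freely placed nodes for the uniform distribution by higher-order scrambled nets (Dick, 2011). Stratification (Haber, 1966) and the weighted determinantal coresets of Tran et al. (2026) exploit at most one derivative. Bansal and Jiang (2025) thin uniform samples to error $\widetilde O(1/s)$. Connectedness is a classical hypothesis for equal-weight designs (Seymour and Zaslavsky, 1984; Kane, 2015). Chen et al. (2025) prove that freely placed stationary MMD points have single function error $o(\mathrm{MMD})$, which is close in spirit to our Thm. 3(a).

Our algorithm is a balancing martingale, like the cube method of Deville and Tillé (2004), and uses linear tilts as in stochastic localization (Chen and Eldan, 2022). Its rounding step is a stratified form of GS-Thin, with the identity augmentation of Harshaw et al. (2024) and Dwivedi and Mackey (2022, Cor. 1). Thm. 2 relies on the threshold theorem of Frankston et al. (2021).

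**Notation.** Kernels are measurable with separable RKHS, and $\phi(x)=k(x,\cdot)$. As in Dwivedi and Mackey (2022), the kernels of Tab. 1 have $k(x,x)=1$. The Matérn kernel has spectral density proportional to $(\gamma^2+\|\theta\|_2^2)^{-\nu}$, and Laplace is the case $\nu=(d+1)/2$. The B-spline kernel has spectral density proportional to $\prod_j(\sin(\theta_j/2\gamma)/\theta_j)^{2\beta+2}$.

A random vector $Z$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle f,Z\rangle}\le e^{\sigma^2\|f\|^2/2}$ for all $f$. A coreset is *unbiased* if $\mathbb E\,\mathbb P_{\rm out}=\mathbb P_{\rm in}$ given the input. Like the final output of KT, a coreset may repeat input points.

Throughout, $\delta\in(0,1/2]$, the constants $C,c>0$ are universal and may change between uses, and $C_0$ is a sufficiently large universal constant. In Sec. 2.3 and its proofs, $\lesssim$ hides constants depending on $(k,d,\Theta)$, and $\widetilde O$ also hides powers of $\log(n/\delta)$.

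## 2 Relay Thinning

Repeated halving makes its largest perturbation last, when nothing is left to correct it. Relay thinning makes coarse decisions first and corrects them with the freedom that remains at finer scales. The scales are described by a tree.

**Definition 1 (Refinement tree).** A *refinement tree* of depth $J\ge0$ for a distribution $\mathbb Q$ is a finite rooted tree with all leaves at depth $J$. Each node $v$ carries a weight $q_v>0$ and a distribution $\mathbb Q_v$. The root carries $(1,\mathbb Q)$, and each internal node satisfies $q_v\mathbb Q_v=\sum_{w\text{ child of }v}q_w\mathbb Q_w$.

Let $|v|$ be the depth of $v$, and let $\operatorname{osc}_v(f)$ be the essential supremum minus the essential infimum of $f$ under $\mathbb Q_v$. For $\lambda>0$ put

$$V_j(f)=\sum_{|v|=j}q_v\operatorname{Var}_{\mathbb Q_v}(f),\qquad \|f\|_{(j)}^2=V_j(f)+\lambda\|f\|_k^2 .$$

The tree has *parameters* $(\lambda,A,\ell,\rho)$, where $A,\ell\ge1$, if every $f\in\mathcal H$ satisfies

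- **(T1)** $\|f\|_{(j)}^2\le A\|f\|_{(j+1)}^2$ for $0\le j<J$;
- **(T2)** $\operatorname{osc}_v(f)^2\le\ell\,\|f\|_{(|v|)}^2$ for every node $v$;
- **(T3)** $\operatorname{osc}_v(f)\le\rho\|f\|_k$ for every leaf $v$.

Thus $A$ is a doubling constant, $\ell$ is a maximal ridge leverage score, and $\rho$ is the kernel diameter of the leaves. Every tree for $\mathbb P_{\rm in}$ has finite parameters for every $\lambda>0$.

> **Algorithm 1: Relay Thinning.** Input: a kernel, a refinement tree for $\mathbb P_{\rm in}$, $\lambda>0$, and an even size $s$.
>
> 1. **RT-REFINE.** Two teams of $s/2$ particles take turns descending the tree, one level at a time. Each particle carries a distribution within its current node. Whenever a particle descends, the resting team tilts its distributions to offset the change in the kernel mean.
> 2. **RT-ROUND.** When all particles are at leaves, round their distributions jointly to $s$ input points.

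Both steps are specified in App. A.

### 2.1 Single function guarantees for relay thinning

Our main result is proved in App. B.

**Theorem 1 (Single function guarantees for relay thinning).** Let $k$ be any kernel and $x_1,\dots,x_n$ any input. Take a refinement tree for $\mathbb P_{\rm in}$ with depth $J$, $N$ leaves, and parameters $(\lambda,A,\ell,\rho)$. If $s$ is even and

$$s\ge C_0A\ell J^4\log(snN/\delta),$$

then Alg. 1 uses $\mathrm{poly}(n,s,N)$ arithmetic operations and returns an unbiased coreset of size $s$. For any fixed $f\in\mathcal H$, with probability at least $1-\delta$,

$$|\mathbb P_{\rm in}f-\mathbb P_{\rm out}f|\le C\|f\|_k\Big(\sqrt{\frac{AJ\lambda}{s}}+\frac\rho s\Big)\sqrt{\log(1/\delta)}.\tag{1}$$

Moreover, every function $g$ on the input, whether or not it lies in $\mathcal H$, satisfies

$$\mathbb E(\mathbb P_{\rm in}g-\mathbb P_{\rm out}g)^2\le C(1+AJ)\operatorname{Var}_{\mathbb P_{\rm in}}(g)/s.\tag{2}$$

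For $J=0$ the size condition is void, and we may take $\rho=2\max_i\sqrt{k(x_i,x_i)}$. Then (1) is the GS-Thin guarantee. Deeper trees replace the diameter of the whole input by that of a leaf. No dimension appears in the theorem, and (2) limits the loss relative to uniform subsampling when the kernel is misspecified.

### 2.2 Single function guarantee for independent inputs

The term $\rho/s$ reflects a real obstruction for inputs on a grid (Cor. 1). For i.i.d. inputs it can be removed by the following rule, which sees only the kernel matrix, $s$, and $\delta$.

> **RT-SELECT.** Consider all lists $(S_1,\dots,S_M)$, with $1\le M\le n$, of $s$-element sets of input indices. The *score* of a list is the least $t$ such that, for each $f$ with $\|f\|_k\le1$, at most $\delta M/2$ of its members have $|\mathbb P_{S_a}f-\mathbb P_{\rm in}f|>t$. Return a uniformly random member of a list of least score.

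**Theorem 2 (Single function guarantee for independent inputs).** Suppose $k(x,x)\le1$ for all $x$ and the inputs are i.i.d. from $\mathbb P$. Suppose $\mathbb P$ has a refinement tree with depth $J\ge1$, $N$ leaves, and parameters $(\lambda,A,\ell,\rho)$, where $\rho^2\le\lambda/s$. If $s$ is even and

$$C_0A\ell J^4\log(sN/\delta)\le s\le\sqrt{\delta^3n},$$

then for any fixed $f\in\mathcal H$, with probability at least $1-\delta$, the output of RT-SELECT satisfies

$$|\mathbb P_{\rm in}f-\mathbb P_{\rm out}f|+|\mathbb Pf-\mathbb P_{\rm out}f|\le C\|f\|_k\Big(\sqrt{\frac{AJ\lambda}s}+\frac1{\sqrt n}\Big)\sqrt{\log(1/\delta)}.$$

The rule need not know the tree, and the leaves may be so small that most contain no input point. The proof in App. C runs RT-REFINE on $\mathbb P$ and shows that its output law is diffuse enough for the sample to contain many good coresets.

### 2.3 Consequences of Thms. 1 and 2

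Let $K=[0,1)^d$. Call $\mathbb P$ *regular* if it has a density on $K$ with values in $[1/\Theta,\Theta]$. For a continuous shift-invariant kernel define

$$\Lambda(\lambda)=\sup_{x\in[0,1/2]^d}\ \sup_{f\ne0}\frac{f(x)^2}{\int_{[0,1/2]^d}f^2+\lambda\|f\|_k^2},\qquad \rho_k(t)=\sup_{\|x-y\|_\infty\le t}\|\phi(x)-\phi(y)\|_k .$$

**Proposition 1 (Trees for shift-invariant kernels).** Let $\mathbb P$ be regular and $k$ continuous and shift-invariant. For all $J\ge1$ and $\lambda>0$, $\mathbb P$ has a refinement tree of depth $J$ with

$$N\lesssim2^{dJ},\qquad A\lesssim1,\qquad \ell\lesssim1+\Lambda(\lambda),\qquad \rho=\rho_k(2^{-J}).$$

Call an input in $K$ *$h$-regular*, for $h\le1/2$, if every half-open axis-parallel cube in $K$ of side $t\ge h$ has $\mathbb P_{\rm in}$-mass in $[t^d/\Theta,\Theta t^d]$. This condition is deterministic and permits arbitrary dependence among the points.

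**Corollary 1 (Minimax error for evenly spread inputs).** Let $k$ be Matérn$(\nu,\gamma)$ and let $s\le h^{-d}$ be even. For every $h$-regular input, relay thinning returns in polynomial time an unbiased coreset such that, for any fixed $f\in\mathcal H$, with probability at least $1-\delta$,

$$|\mathbb P_{\rm in}f-\mathbb P_{\rm out}f|\le\widetilde O\big(s^{-1/2-\nu/d}+h/s\big)\|f\|_k .$$

Conversely, suppose $\Theta\ge2^{d+1}$ and $sh^d$ is below a constant depending on $d$. Then for every thinning algorithm there are an $h$-regular input and a function with $\|f\|_k\le1$ whose error is $\gtrsim s^{-1/2-\nu/d}+h/s$ with probability at least $3/32$.

**Corollary 2 (Optimal rates for independent inputs).** Let $\kappa=\nu/d$ for Matérn$(\nu,\gamma)$ and $\kappa=\beta+1$ for B-spline$(2\beta+1,\gamma)$. Let the inputs be i.i.d. from a regular $\mathbb P$, and let $s\le\sqrt{\delta^3n}$ be even. For any fixed $f\in\mathcal H$, with probability at least $1-\delta$, RT-SELECT achieves

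$$|\mathbb P_{\rm in}f-\mathbb P_{\rm out}f|+|\mathbb Pf-\mathbb P_{\rm out}f|\le\Big(\widetilde O(s^{-1/2-\kappa})+C\sqrt{\log(1/\delta)/n}\Big)\|f\|_k .$$

Conversely, for every random quadrature rule for $\mathbb P$ with $s$ nodes in $K$ and arbitrary real weights, some $f$ with $\|f\|_k\le1$ has error $\gtrsim s^{-1/2-\kappa}$ with probability at least $3/32$.

The proofs are in Apps. D and E. Up to logarithms, $n^{1/(1+2\kappa)}$ points are therefore necessary and sufficient for error $n^{-1/2}$. For B-spline kernels this exponent does not depend on $d$.

By a Chernoff bound, an i.i.d. sample from a regular $\mathbb P$ is with high probability $h$-regular for $h\asymp(\log n/n)^{1/d}$, after enlarging $\Theta$. So Cor. 1 attains the optimal Matérn coreset size *in polynomial time* whenever $\frac1d+\frac d{d+2\nu}\ge\frac12$. This covers all $\nu$ when $d\le2$. In every dimension it covers all $\nu\le d/2+2$, including the Laplace kernel.

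## 3 Thinning Below $1/s$ for General Kernels

We now drop all assumptions on densities, shift invariance, and quantitative smoothness. Call $f$ *lattice-valued* if its values lie in $a+\mathbb Z$ for some $a\in\mathbb R$. App. F proves the following.

**Theorem 3 (When error $o(1/s)$ is attainable).** Let $\mathbb P$ have full support on a separable metric space $\mathcal X$, and let $k$ be bounded and continuous on $\mathcal X\times\mathcal X$. In (a) and (b), take any inputs in $\mathcal X$ with $\mathbb P_{\rm in}\to\mathbb P$ weakly and any sizes $s=s_n\to\infty$.

(a) If $\mathcal X$ is connected, there are unbiased coresets such that, for every $f\in\mathcal H$, the variable $s(\mathbb P_{\rm out}f-\mathbb P_{\rm in}f)$ is $\sigma_n(f)$-sub-Gaussian with $\sigma_n(f)\to0$.

(b) If $\mathcal X$ is compact and $\mathcal H$ contains no nonconstant lattice-valued function, the same holds with $\sup_{\|f\|_k\le1}\sigma_n(f)\to0$.

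(c) If $f\in\mathcal H$ is nonconstant and lattice-valued, then for i.i.d. inputs and $s=\lceil\sqrt n\rceil$, no coresets satisfy $s(\mathbb P_{\rm out}f-\mathbb P_{\rm in}f)\to0$ in probability.

In cases (a) and (b), thinning to $\lceil\sqrt n\rceil$ points is asymptotically lossless. Any central limit theorem for $\sqrt n(\mathbb P_{\rm in}f-\mathbb Pf)$ passes to the coreset with the same variance, which an $O(1/s)$ guarantee does not imply. Part (a) needs no tail condition.

## 4 Discussion and Conclusions

The $1/s$ single function rate is a worst-case phenomenon. On compact spaces, lattice-valued functions are the only obstacle to beating it. For Matérn and B-spline kernels with regular targets, the restriction to equal weights costs at most logarithmic factors.

Several limitations remain. The logarithms are not optimized, and the constants in Sec. 2.3 grow at least exponentially with $d$. Thm. 3 is an existence statement without a rate. RT-SELECT is an exhaustive search, and we do not know whether Cor. 2 can be achieved in polynomial time in all cases. We have not evaluated the algorithms empirically.

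## A Details of RT-REFINE and RT-ROUND

We work on a finite probability space $(\Omega,Q)$ with a map $\phi:\Omega\to\mathcal H$. Each $f\in\mathcal H$ acts on $\Omega$ as $\langle f,\phi(\cdot)\rangle$. The nodes index nested partitions $\{\Omega_v:|v|=j\}$, with $q_v=Q(\Omega_v)$ and $Q_v=Q(\cdot\mid\Omega_v)$.

For Thm. 1, $\Omega$ consists of the pairs $(v,x)$ of a leaf and an input point with positive mass $q_v\mathbb Q_v(\{x\})$, and $\phi(v,x)=k(x,\cdot)$. Thus $|\Omega|\le nN$.

All operators act on the span of $\phi(\Omega)$. Put

$$\Sigma_v=\operatorname{Cov}_{Q_v}(\phi),\qquad B_j=\lambda I+\sum_{|v|=j}q_v\Sigma_v,$$

so that $\langle f,B_jf\rangle=\|f\|_{(j)}^2$.

**RT-REFINE.** Start each particle $i\in\{1,\dots,s\}$ at $v_i=$ root with $\mu_i=Q$. If $J=0$, stop. Otherwise set $m=s/2$ and $\epsilon=1/(100J^2)$, and split the particles into two teams of size $m$. An *alarm* is initially off. Once raised, it stays on.

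For $j=0,\dots,J-1$, run two *phases*, one with each team as the *movers*. The particles of the other team are the *absorbers*, and they sit at depth $j'\in\{j,j+1\}$. A phase proceeds as follows.

1. Let $G=\sum_{\text{absorbers }a}(\Sigma_{v_a}+\lambda I)$, and let $G'$ be the same sum over the movers. Raise the alarm unless $G\succeq\frac m2B_{j'}$ and $G'\preceq2mB_j$.
2. For each mover $i$ in turn:
   - Draw a child $w$ of $v_i$ with probability $\mu_i(\Omega_w)$. Set $v_i\leftarrow w$ and $\mu_i\leftarrow\mu_i(\cdot\mid\Omega_w)$. Let $\xi_i$ be the resulting change in the mean $\mu_i\phi$.
   - If the alarm is off, update every absorber by
   $$\mu_a\leftarrow\mu_a-\langle\phi(\cdot)-Q_{v_a}\phi,\;G^{-1}\xi_i\rangle\,Q_{v_a}.\tag{3}$$
   - Raise the alarm if some absorber's density $d\mu_a/dQ_{v_a}$ has changed anywhere by more than $\epsilon$ since the phase began.

**RT-ROUND.** The input consists of finitely supported distributions $\mu_1,\dots,\mu_s$ and a Hilbert-space-valued map $\psi$ under which each support has diameter at most $\rho$. Alg. 1 uses $\psi=\phi$.

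Draw a list of $2^b$ independent points from each $\mu_i$, where $b=\lceil\log_2s\rceil$. Then repeat the following $b$ times. Pair consecutive entries within each list. Give the $a$-th pair $(x_a,x_a')$ the vector

$$2^{-1/2}\big((\psi(x_a)-\psi(x'_a))/\rho\ \oplus\ e_a\big),$$

where the $e_a$ are orthonormal and $0/0=0$. Sign all these vectors together with the Gram–Schmidt walk. Keep $x_a$ if its sign is positive and $x'_a$ otherwise. At the end, return the surviving points $X_1,\dots,X_s$.

## B Proof of Thm. 1: Single function guarantees for relay thinning

We use three published results.

- **Gram–Schmidt walk** (Bansal et al., 2019). Given vectors $u_a$ of norm at most one, the walk produces in polynomial time signs $\varepsilon_a$ for which $\sum_a\varepsilon_au_a$ is $\sqrt{40}$-sub-Gaussian.
- **Freedman's inequality** (Freedman, 1975). A martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, ever reaches $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2bt/3))$.
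- **Matrix Bernstein** (Tropp, 2012). For independent centered symmetric $p\times p$ matrices with $\|X_i\|\le b$ and $\|\sum\mathbb EX_i^2\|\le v$, we have $\Pr(\|\sum X_i\|\ge t)\le2p\exp(-t^2/(2v+2bt/3))$.

**Lemma 1 (Guarantees for RT-ROUND).** Each $X_i$ has law $\mu_i$, and $\sum_i(\psi(X_i)-\mu_i\psi)$ is $C\rho$-sub-Gaussian. Every function $g$ satisfies $\mathbb E\big(\sum_i(g(X_i)-\mu_ig)\big)^2\le C\sum_i\operatorname{Var}_{\mu_i}(g)$.

*Proof.* The coordinates $e_a$ show that each sign vector is conditionally $C$-sub-Gaussian, hence centered. So the empirical distribution of list $i$ is a martingale with mean $\mu_i$.

Track the sum over $i$ of the list averages of $\psi$. By Hoeffding's lemma and $2^b\ge s$, the initial draw perturbs it by a $\rho$-sub-Gaussian vector. Halving lists of length $2^l$ perturbs it by $2^{-l}\sum_a\varepsilon_a(\psi(x_a)-\psi(x_a'))$, which is conditionally $C2^{-l}\rho$-sub-Gaussian. The squared parameters sum to at most $C\rho^2$.

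For $g$, the initial draw contributes variance $2^{-b}\sum_i\operatorname{Var}_{\mu_i}(g)$. A halving contributes at most $C4^{-l}\,\mathbb E\sum_a(g(x_a)-g(x_a'))^2\le C2^{-l}\sum_i\operatorname{Var}_{\mu_i}(g)$. Sum over $l$. ∎

**Proposition 2 (Guarantees for RT-REFINE).** Assume (T1), (T2), $J\ge1$, and $s\ge C_1A\ell J^4\log(s|\Omega|/\delta)$ for a large universal $C_1$. Let $D=\sum_i(\mu_i-Q)$ at termination. Then:

(i) Each $\mu_i$ is a probability distribution on the leaf $\Omega_{v_i}$, and $\mathbb E\mu_i=Q$.

(ii) For any set $\mathcal I$ of particles and any leaves $w_i$, $\Pr(v_i=w_i\text{ for all }i\in\mathcal I)\le\prod_{i\in\mathcal I}2q_{w_i}$.

(iii) There is a random vector $Z$ with $\Pr(Z\ne D\phi)\le\delta$ and $\mathbb E\|Z\|^2\le2AJs\lambda\ell$ such that, for each $f$ with $\|f\|_k\le1$,
$$\Pr\big(|\langle f,Z\rangle|>C\sqrt{AJs\lambda\log(1/\delta)}\big)\le\delta.$$

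(iv) Every $g:\Omega\to\mathbb R$ satisfies $\mathbb E(Dg)^2\le CAJs\operatorname{Var}_Q(g)$.

*Proof.* Call a phase *active* if the alarm is off after its step 1. Given the history before any phase, the movers' draws in that phase are independent, because (3) changes only absorbers.

**Step 1: The tilts stay small.** By (T2), any two distributions $\mu,\mu'$ on a node of depth $j$ satisfy $\|B_j^{-1/2}(\mu-\mu')\phi\|^2\le\ell$. In an active phase, (T1) gives $G\succeq\frac m2B_{j'}\succeq\frac m{2A}B_j$. For $x\in\Omega$ let $r_x=\phi(x)-Q_v\phi$, where $v$ is the node of depth $j'$ containing $x$. Then

$$\|G^{-1/2}r_x\|^2\le2\ell/m,\qquad\|G^{-1/2}\xi_i\|^2\le2A\ell/m.\tag{4}$$

One update (3) therefore changes a density by at most $2\sqrt A\,\ell/m\le\epsilon$. By the alarm rule, a whole phase changes it by at most $2\epsilon$. The updates preserve total mass.

Consider $\log(\max u/\min u)$ for $u=d\mu_i/dQ_{v_i}$. It starts at zero, and conditioning on a child does not increase it. While it is at most $0.1$, we have $u\ge1/2$, so one phase as an absorber increases it by at most $\log\frac{1+4\epsilon}{1-4\epsilon}\le10\epsilon$. Each particle absorbs in $J$ phases. By induction, at all times and on every outcome,

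$$e^{-\eta}Q_{v_i}\le\mu_i\le e^\eta Q_{v_i},\qquad\eta=10J\epsilon=\frac1{10J}.\tag{5}$$

In particular, the algorithm is well defined. Conditionally on the start of an active phase, we also get

$$\sum_{\text{movers}}\operatorname{Cov}(\xi_i)\preceq\sum_{\text{movers}}\operatorname{Cov}_{\mu_i}(\phi)\preceq2G'\preceq8AG.\tag{6}$$

**Step 2: Claims (i) and (ii).** A move preserves $\mu_i$ in conditional expectation, so $\xi_i$ is conditionally centered. The update (3) is linear in $\xi_i$, and whether it is applied is decided before $\xi_i$ is drawn. Hence each $\mu_i$ is a martingale, which proves (i). The final value of $\mu_i(\Omega_v)$ is the indicator that particle $i$ visits $v$, so this event has probability $q_v$.

By (5), a move from $v$ to $w$ has conditional probability at most $e^\eta q_w/q_v$ given any history. Multiplying along the prescribed paths and using $e^{\eta J}<2$ proves (ii).

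**Step 3: The alarm is unlikely.** Fix a team and a depth $j\le J$. For a node $v$ of depth at most $j$, sum over the nodes $w$ of depth $j$ in its subtree to define

$$F(v)=\sum_w\frac{q_w}{q_v}B_j^{-1/2}(\Sigma_w+\lambda I)B_j^{-1/2}.$$

Then $F(\text{root})=I$, and $0\preceq F(v)\preceq2\ell I$ by (T2). Let $Y_t$ be the team's average of $F(v_i)$ when it is at depth $t$. Given the history before it leaves depth $t<j$, the matrix $Y_{t+1}$ is an average of $m$ independent terms. By (5), its conditional mean lies between $e^{-\eta}Y_t$ and $e^\eta Y_t$.

If $Y_t\preceq2I$, matrix Bernstein applies with $b=2\ell/m$ and $v=6\ell/m$. So $Y_{t+1}$ is within $\eta$ of its conditional mean, except with probability $2|\Omega|e^{-cm\eta^2/\ell}$. Until such an exception occurs, induction gives

$$\tfrac12I\preceq(e^{-\eta t}-\eta t)I\preceq Y_t\preceq e^{\eta t}(1+\eta t)I\preceq2I.$$

There are at most $2J^2$ choices of team, $j$, and $t<j$. If none is exceptional, the case $t=j$ shows that step 1 never raises the alarm.

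Next fix an active phase and $x\in\Omega$. The accumulated density change at $x$ is a partial sum of the independent centered variables $-\langle r_x,G^{-1}\xi_i\rangle$. By (4) and (6), these are bounded by $2\sqrt A\,\ell/m$ and have total variance at most $16A\ell/m$. By Freedman's inequality, some partial sum exceeds $\epsilon$ in absolute value with probability at most $2e^{-cm\epsilon^2/(A\ell)}$. A union bound over phases and points gives

$$\Pr(\text{alarm})\le8J^2|\Omega|\,e^{-cs/(A\ell J^4)}\le\delta.$$

**Step 4: Claim (iii).** A move followed by (3) changes $\sum_i\mu_i\phi$ by

$$\xi_i-(G-m\lambda I)G^{-1}\xi_i=m\lambda G^{-1}\xi_i .$$

Let $Z$ be the sum of these martingale increments over the moves made while the alarm is off. Then $Z=D\phi$ unless the alarm is raised.

Since $G\succeq m\lambda I$, (4) bounds each squared increment norm by $2A\ell\lambda$. There are at most $Js$ increments, which bounds $\mathbb E\|Z\|^2$. For $\|f\|_k\le1$, (6) shows that one phase contributes conditional variance at most

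$$8A(m\lambda)^2\langle f,G^{-1}f\rangle\le8Am\lambda$$

to $\langle f,Z\rangle$. The total over the $2J$ phases is at most $8AJs\lambda$. Freedman's inequality and $\ell\log(1/\delta)\le s$ give the tail bound.

**Step 5: Claim (iv).** Split $Dg$ into the martingale of mover increments and that of absorber increments. The first has second moment at most $\sum_i\operatorname{Var}(\mu_ig)\le s\operatorname{Var}_Q(g)$.

The increments of the second are $-\langle y,G^{-1}\xi_i\rangle$, where $y=\sum_{\text{absorbers}}\operatorname{Cov}_{Q_{v_a}}(\phi,g)$. By Cauchy–Schwarz, $\langle y,f\rangle^2\le\langle f,Gf\rangle\sum_a\operatorname{Var}_{Q_{v_a}}(g)$ for all $f$. Hence $\langle y,G^{-1}y\rangle\le\sum_a\operatorname{Var}_{Q_{v_a}}(g)$. By (6) and the visiting probabilities of Step 2, each phase contributes at most $8AmV_{j'}(g)\le4As\operatorname{Var}_Q(g)$. ∎

*Proof of Thm. 1.* Write

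$$s(\mathbb P_{\rm out}-\mathbb P_{\rm in})g=Dg+\sum_i(g(X_i)-\mu_ig).$$

If $J=0$, then $D=0$. Otherwise apply Prop. 2 with $\delta/3$. By (T3), Lemma 1 applies to the second term conditionally on the $\mu_i$. Unbiasedness follows from (i), and (1) follows from (iii) and a union bound. The bound (2) follows from (iv) and $\mathbb E\operatorname{Var}_{\mu_i}(g)\le\operatorname{Var}_Q(g)$.

Both steps consist of polynomially many linear-algebra operations on coordinates obtained by factoring the kernel matrix. ∎

## C Proof of Thm. 2: Single function guarantee for independent inputs

We use the theorem of Frankston et al. (2021) in the following form. Let $S$ be a random $r$-element subset of a finite set, with $r\ge2$ and $\Pr(S\supseteq I)\le p^{|I|}$ for all $I$. Include each ground element in a set $W$ independently with probability at least $C_*p\log r$, where $C_*$ is universal. Then $W$ contains a possible value of $S$ with probability at least $1/2$.

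**Lemma 2 (Finding an array in a sample).** Let $(v_1,\dots,v_r)$, with $r\ge2$, be random leaves satisfying $\Pr(v_i=w_i\text{ for all }i\in\mathcal I)\le\prod_{i\in\mathcal I}4q_{w_i}$ for all $\mathcal I$ and $(w_i)$. Draw $n\ge Cr\log r\log(1/\delta)$ leaves independently with probabilities $(q_w)$. With probability at least $1-\delta/4$, some $r$ distinct draws, suitably ordered, form a possible value of the array.

*Proof.* Take $T$ large, and give each leaf $w$ a set of $\lfloor Tq_w\rfloor\ge Tq_w/2$ tokens. Replace each $v_i$ by an independent uniform token of that leaf. The resulting set of $r$ pairs (slot $i$, token) satisfies the hypothesis above with $p=8/T$.

Let each drawn leaf $w$ choose a uniform slot and at most one of its tokens, each token with probability $1/(Tq_w)$. A draw then marks any given pair with probability $1/(rT)$. With a Poisson number of draws of mean $u=16C_*r\log r$, pairs are marked independently, each with probability $1-e^{-u/(rT)}\ge C_*p\log r$.

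So the draws contain a possible array with probability at least $1/2$. The Poisson number exceeds $4u$ with probability at most $1/4$, so $\lceil4u\rceil$ draws succeed with probability at least $1/4$. Repeat on $O(\log(1/\delta))$ disjoint batches. ∎

**Step 1: Refine the population.** Let $\Omega$ be the set of leaves, with masses $q_v$ and features $\bar\phi(v)=\mathbb Q_v\phi$. By the law of total variance, its variance at depth $j$ is $V_j(f)-V_J(f)$. Also $V_J(f)\le\rho^2\|f\|_k^2\le\lambda\|f\|_k^2$. The new squared norms therefore lie between $\frac12\|f\|_{(j)}^2$ and $\|f\|_{(j)}^2$. Oscillations do not increase, so (T1) and (T2) hold with $2A$ and $2\ell$.

Run RT-REFINE on this space $M$ times independently, and apply Prop. 2 with $\delta/20$. Run $a$ yields leaves $v_{a,1},\dots,v_{a,s}$, a vector $Z_a$, and the error

$$W_a=\frac1s\sum_i\bar\phi(v_{a,i})-\mathbb P\phi .$$

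Put $t=C\sqrt{AJ\lambda\log(1/\delta)/s}$. For each $f$ in the unit ball, the events $W_a\ne Z_a/s$ and $|\langle f,Z_a\rangle|>st$ each have probability at most $\delta/20$.

**Step 2: Control all functions at once.** The ramp $\chi(u)=\min(1,(|u|/t-1)_+)$ is $1/t$-Lipschitz and lies between $\mathbf 1\{|u|>2t\}$ and $\mathbf 1\{|u|>t\}$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) to $\chi(\langle f,Z_a\rangle/s)$. This gives

$$\mathbb E\sup_{\|f\|_k\le1}\frac1M\sum_a\mathbf 1\{|\langle f,W_a\rangle|>2t\}\le\frac\delta{10}+\frac C{st}\sqrt{\frac{\mathbb E\|Z_1\|^2}M}\le\frac\delta{10}+C\sqrt{\frac\ell M}.$$

For $M=\lceil C\ell/\delta^2\rceil$, the right side is at most $\delta/4$. Call the array $(v_{a,i})$ *good* if the supremum is at most $\delta/2$. By Markov's inequality, it is good with probability at least $1/2$. By Prop. 2(ii), the array conditioned on being good satisfies the hypothesis of Lemma 2 with $r=Ms$.

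**Step 3: Find a good array in the input.** For the analysis, generate each input by drawing a leaf $v$ with probability $q_v$ and then $x\sim\mathbb Q_v$. By (T3), $\|\phi(x)-\bar\phi(v)\|_k\le\rho\le t$ almost surely. The assumptions on $s$ give

$$Cr\log r\log(1/\delta)\le Cs\ell\log(s/\delta)/\delta^3\le s^2/\delta^3\le n.$$

So, with probability at least $1-\delta/4$, the input contains $M$ disjoint sets of size $s$ whose leaves form a good array. By the bounded differences inequality, with probability at least $1-\delta/4$ we also have

$$e_n:=\|\mathbb P_{\rm in}\phi-\mathbb P\phi\|_k\le C\sqrt{\log(1/\delta)/n}.$$

On these two events, some list has score at most $3t+e_n$. For any fixed $f$, RT-SELECT then achieves $|\mathbb P_{\rm in}f-\mathbb P_{\rm out}f|\le(3t+e_n)\|f\|_k$ with conditional probability at least $1-\delta/2$. The triangle inequality gives the bound relative to $\mathbb P$. ∎

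## D Proof of Prop. 1: Trees for shift-invariant kernels

We use the standard one-third shift of dyadic grids. For $u\in\{0,1/3\}^d$ and $j\ge1$, intersect $K$ with the half-open cubes of the grid $u+2^{-j}\mathbb Z^d$. Each nonempty cell $U$ gives a node $(u,U)$ of depth $j$, with weight $2^{-d}\mathbb P(U)$ and distribution $\mathbb P(\cdot\mid U)$. For fixed $u$ the grids are nested, so this defines a refinement tree. The bounds on $N$ and $\rho$ are immediate.

Every side length of a cell at depth $j$ is a positive multiple of $2^{-j}/3$. The sets $2^{-j}\mathbb Z$ and $\frac13+2^{-j}\mathbb Z$ are at distance $2^{-j}/3$. Hence two points within $2^{-j-2}$ in $\|\cdot\|_\infty$ share a cell at depth $j$ for some $u$. Both conclusions also hold at depth $0$, where the only cell is $K$.

Fix $f$ and define

$$\omega(t)^2=\sup_{\|y\|_\infty\le t}\int_{K\cap(K-y)}(f(x+y)-f(x))^2\,dx .$$

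Convexity of $K$ gives $\omega(2t)\le2\omega(t)$. We claim that

$$\omega(2^{-j-2})^2\le2^{d+2}\Theta\,V_j(f),\qquad V_j(f)\le6^d\Theta\,\omega(2^{-j})^2.\tag{7}$$

For the first bound, let $r_u(x)$ be $f(x)$ minus the $\mathbb P$-mean of $f$ on the cell of grid $u$ containing $x$. If $\|y\|_\infty\le2^{-j-2}$, then

$$(f(x+y)-f(x))^2\le2\sum_u\big(r_u(x+y)^2+r_u(x)^2\big).$$

Integrate and use $\sum_u\int r_u^2\,d\mathbb P=2^dV_j(f)$.

For the second bound, each cell satisfies

$$\mathbb P(U)\operatorname{Var}_{\mathbb P(\cdot\mid U)}(f)\le\frac{\Theta}{2|U|}\iint_{U\times U}(f(x)-f(x'))^2\,dx\,dx',\qquad |U|\ge(2^{-j}/3)^d .$$

Sum over the cells of one grid, noting that $x-x'$ ranges over a set of volume at most $(2\cdot2^{-j})^d$. Then average over $u$.

Now (7) and $\omega(2^{-j})\le8\omega(2^{-j-3})$ give $V_j\lesssim V_{j+1}$, which implies (T1).

For (T2), let $x,x'$ lie in one cell at depth $j$. Put $y=(x'-x)/4$ and $g=f(\cdot+y)-f$. Shift invariance gives $\|g\|_k\le2\|f\|_k$. Each point $z=x+ay$, for $a=0,1,2,3$, lies in the box $K\cap(K-y)$, whose sides are at least $3/4$. So $z$ lies in a closed cube of side $1/2$ inside the closure of that box. By shift invariance and (7),

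$$g(z)^2\le\Lambda(\lambda)\big(\omega(2^{-j-2})^2+4\lambda\|f\|_k^2\big)\lesssim\Lambda(\lambda)\|f\|_{(j)}^2 .$$

The four values $g(z)$ sum to $f(x')-f(x)$, which proves (T2). ∎

## E Proofs of Cors. 1 and 2

### E.1 Kernel estimates

**Matérn kernel.** The RKHS is $H^\nu(\mathbb R^d)$ with an equivalent norm. Let $R\subseteq K$ be a cube of side $t$. The Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding, and scaling give a polynomial $p$ of degree less than $\nu$ with

$$\sup_R|f-p|\lesssim t^{\nu-d/2}|f|_{H^\nu(R)}.$$

The squared seminorms over disjoint cubes sum to $\lesssim\|f\|_k^2$.

By Markov's polynomial inequality, there is $L=L(\nu,d)$ such that, for any constant $a$, we have $|p-a|\ge\frac12\sup_R|p-a|$ on some subcube of side $t/L$. It follows that

$$t^d\sup_R(f-a)^2\lesssim\int_R(f-a)^2\,d\mathbb Q+t^{2\nu}|f|^2_{H^\nu(R)}.\tag{8}$$

This holds when $\mathbb Q$ is Lebesgue measure, and also when $\mathbb Q=\mathbb P_{\rm in}$ is $h$-regular and $t\ge Lh$.

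Taking Lebesgue measure, $a=0$, and $t=\lambda^{1/(2\nu)}/2$ shows that $\Lambda(\lambda)\lesssim\lambda^{-d/(2\nu)}$ for $\lambda\le1$. For $t\le1$ we also have

$$\rho_k(t)^2\lesssim\int\min(1,t^2\|\theta\|_2^2)(1+\|\theta\|_2^2)^{-\nu}\,d\theta\lesssim(t^{2\nu-d}+t^2)\log(e/t).\tag{9}$$

**B-spline kernel.** Let $\kappa=\beta+1$ and $w(\theta)=\prod_j(1+\theta_j^2)^\kappa$. The spectral density is $\lesssim1/w$, so $\int|\hat f|^2w\lesssim\|f\|_k^2$ and $\rho_k(t)\lesssim\sqrt t$.

Take a linear extension operator from $[0,1/2]$ to $\mathbb R$ that is bounded on both $L^2$ and $H^\kappa$. Apply its $d$-fold tensor power to the restriction of $f$ to $[0,1/2]^d$, and call the result $g$. For $x\in[0,1/2]^d$, Fourier inversion and Cauchy–Schwarz give

$$f(x)^2\lesssim\int\frac{d\theta}{1+\lambda w}\cdot\int|\hat g|^2(1+\lambda w)\lesssim\int\frac{d\theta}{1+\lambda w}\cdot\Big(\int_{[0,1/2]^d}f^2+\lambda\|f\|_k^2\Big).$$

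For $u\ge1$, the set $\{w\le u^{2\kappa}\}$ has volume $\lesssim u\log^{d-1}(eu)$. So for both kernel families,

$$\Lambda(\lambda)\lesssim\lambda^{-1/(2\kappa)}\log^{d-1}(e/\lambda)\qquad(\lambda\le1).\tag{10}$$

### E.2 Upper bounds

**Cor. 1.** Let $J$ be the largest integer with $t:=2^{-J}/3\ge Lh$. Let $\lambda=(L'\log^5(n/\delta)/s)^{2\nu/d}$, where $L'=L'(k,d,\Theta)$ is large. If $J<1$ or $\lambda>1$, then $s=\widetilde O(1)$ and the tree of depth zero suffices.

Otherwise use the cells of App. D with the measure $\mathbb P_{\rm in}$. Each cell is a union of grid cubes of side $t$. Each such cube has mass $\asymp t^d$ under both $\mathbb P_{\rm in}$ and Lebesgue measure.

Let $\mathbb Q,\mathbb Q'$ be these two measures in either order. Sum (8) over the cubes of each cell, with $a$ the $\mathbb Q$-mean of $f$ on that cell. This yields

$$V_j^{\mathbb Q'}(f)\lesssim V_j^{\mathbb Q}(f)+t^{2\nu}\|f\|_k^2 .$$

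Since $t^{2\nu}\lesssim h^{2\nu}\le\lambda$, the norms $\|\cdot\|_{(j)}$ for the two measures are equivalent. App. D bounds oscillations over entire cells, so the tree for $\mathbb P_{\rm in}$ has $A\lesssim1$ and $\ell\lesssim\lambda^{-d/(2\nu)}$.

Regularity forces $n\gtrsim h^{-d}$. Hence $s,N\lesssim n$ and $J\lesssim\log(n/\delta)$, so the size condition of Thm. 1 holds for large $L'$. By (9), $\rho=\widetilde O(h^{\nu-d/2}+h)$. Finally, $h^{\nu-d/2}/s\le s^{-1/2-\nu/d}$, and (1) gives the claim.

**Cor. 2.** Take $\lambda=s^{-2\kappa}(L'\log(s/\delta))^{L'}$ with $L'=L'(k,d,\Theta)$ large. If $\lambda>1$, the claim is trivial, because each error is at most $2\|f\|_k$. Otherwise the bounds on $\rho_k$ give a depth $1\le J\lesssim\log s$ with $\rho_k(2^{-J})^2\le\lambda/s$. By Prop. 1 and (10), the hypotheses of Thm. 2 hold, and the claim follows.

### E.3 Lower bounds

**The term $s^{-1/2-\kappa}$.** This is the classical argument of Bakhvalov (1959). We first construct at least $2s$ nonnegative functions on $K$ with disjoint supports and $\mathbb P$-integrals $\gtrsim s^{-1-\kappa}$. Each signed sum of them will extend to an RKHS function of norm $\lesssim1$.

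For the Matérn kernel, place a smooth bump $t^\nu\psi((x-z_i)/t)$ in each of at least $2s$ grid cubes of side $t\asymp s^{-1/d}$. Interpolation between $L^2$ and $H^{\lceil\nu\rceil}$ bounds the $H^\nu$ norm of every signed sum. If the input is $h$-regular and $sh^d$ is small, the $\mathbb P_{\rm in}$-integrals of the bumps are also $\gtrsim s^{-1-\kappa}$.

For the B-spline kernel, use the bumps $t^\kappa\psi((x_1-z_i)/t)$ in the first coordinate, with $t=1/(2s)$. Their signed sums are bounded in $H^\kappa(\mathbb R)$. The univariate RKHS contains $\mathbf 1_{[0,1/\gamma]}^{*\kappa}*g$ with norm $\lesssim\|g\|_{L^2}$. The $\kappa$-th derivative of this function is $(1-\tau)^\kappa g$, where $\tau$ is the right shift by $1/\gamma$. Given $F\in H^\kappa(\mathbb R)$ supported in $[-1,2]$, take

$$g=\mathbf 1_{(-\infty,1]}\cdot\Big(\sum_{j\ge0}\tau^j\Big)^\kappa F^{(\kappa)}.$$

Only boundedly many terms contribute, and the convolution equals $F$ on $(-\infty,1]$. This extends both the signed sums and the constant $1$ from $[0,1]$ with bounded norm. Tensor products finish the construction.

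Now choose the signs uniformly at random. Condition on the nodes, the weights, and the signs of the bumps containing a node. At least $s$ signs remain free, so the error is a constant plus a Rademacher sum $X$ with $\mathbb EX^2\gtrsim s^{-1-2\kappa}$. By the Paley–Zygmund inequality, $\Pr(X^2\ge\frac14\mathbb EX^2)\ge3/16$. By symmetry, the error is $\gtrsim s^{-1/2-\kappa}$ with probability at least $3/32$. Averaging over signs and normalizing yields a fixed $f$ in the unit ball with this property.

**The term $h/s$.** Let $b=\lceil1/h\rceil$, and consider the uniform distribution on $\{0,1/b,\dots,1-1/b\}^d$. Form a second distribution by moving a fraction $\frac b{2s(b-1)}\le\frac12$ of each point's mass to its right neighbor in the first coordinate, whenever that neighbor exists. Both are empirical distributions of $n=2s(b-1)b^d$ points, and both are $h$-regular with $\Theta=2^{d+1}$.

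Let $f\in\mathcal H$ agree with the first coordinate on $K$. The two values of $sb\,\mathbb P_{\rm in}f$ differ by exactly $1/2$, so one is at distance at least $1/4$ from $\mathbb Z$. But $sb\,\mathbb P_{\rm out}f$ is an integer for every coreset. For that input, the error is always at least $1/(4sb)\ge h/(8s)$.

Taking the larger of the two lower bounds completes Cor. 1. ∎

## F Proof of Thm. 3: When error $o(1/s)$ is attainable

Let $\psi:\mathcal X\to\mathcal H$ be continuous with totally bounded range. Say that two points lie in the same *$\varepsilon$-class* if they are joined by a finite chain whose consecutive $\psi$-images are less than $\varepsilon$ apart. There are finitely many classes, and each is open and closed.

**Lemma 3 (Equal-mass stratification).** Fix an $\varepsilon$-class $\mathcal Y$. The following holds for all large $n$. Let $\pi$ be any measure on the input points in $\mathcal Y$ with integer total mass and $\pi\ge\frac s2\mathbb P_{\rm in}|_{\mathcal Y}$. Then $\pi$ is a sum of probability measures whose supports have $\psi$-diameter at most $4\varepsilon$.

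*Proof.* Choose finitely many $y_a\in\mathcal Y$ whose open $\varepsilon$-balls under $\psi$ cover $\mathcal Y$. Normalize the functions $(2\varepsilon-\|\psi(x)-\psi(y_a)\|)_+$ to a partition of unity $(\chi_a)$ on $\mathcal Y$, extended by zero. Join $a$ and $a'$ when $\chi_a\chi_{a'}\not\equiv0$. This graph is connected because $\mathcal Y$ is a single class.

By weak convergence and full support, for large $n$ we have $\pi(\chi_a\chi_{a'})\ge1$ on every edge. Work from the leaves of a spanning tree to its root. This gives numbers $t_{aa'}=-t_{a'a}\in[-1,1]$ on its edges that make every $\pi\chi_a+\sum_{a'}t_{aa'}$ an integer. The measures

$$\pi_a=\chi_a\Big(1+\sum_{a'}\frac{t_{aa'}\chi_{a'}}{\pi(\chi_a\chi_{a'})}\Big)\pi$$

are nonnegative, have these integer masses, and sum to $\pi$. Their supports have $\psi$-diameter at most $4\varepsilon$. Split each $\pi_a$ into equal parts of mass one. ∎

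**Proof of (a).** Let $T$ be a compact, positive, injective operator on $\mathcal H$, and put $\psi=T\phi$. Its range is totally bounded because $k$ is bounded. Since $\mathcal X$ is connected, it is a single $\varepsilon$-class for every $\varepsilon>0$.

By Lemma 3, for some sequence $\varepsilon_n\to0$ and all large $n$, we can write $s\mathbb P_{\rm in}=\sum_{i=1}^s\mu_i$ with $\psi$-diameters at most $4\varepsilon_n$. Apply Lemma 1 with the feature map $\phi\oplus\psi/\varepsilon_n$, under which these diameters are at most $2\sqrt{\|k\|_\infty}+4$. For every $g\in\mathcal H$,

$$f(x)=\big\langle(f-Tg)\oplus\varepsilon_ng,\ \phi(x)\oplus\psi(x)/\varepsilon_n\big\rangle .$$

Therefore

$$\sigma_n(f)\le C\big(1+\sqrt{\|k\|_\infty}\big)\inf_g\big(\|f-Tg\|_k+\varepsilon_n\|g\|_k\big).$$

This tends to zero because $T$ has dense range.

**Proof of (b).** Fix $\varepsilon>0$, take $\psi=\phi$, and let $\mathcal X_1,\dots,\mathcal X_b$ be the $\varepsilon$-classes. Let $W$ be the closed span of the differences $\phi(x)-\phi(y)$ with $x,y$ in the same class. The projection of $\phi$ onto $W^\perp$ takes a constant value $u_a$ on $\mathcal X_a$. Put

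$$U(z)=\sum_az_au_a,\qquad\mathbb Z_0^b=\Big\{z\in\mathbb Z^b:\sum_az_a=0\Big\}.$$

*Integer counts for the classes.* The group $U(\mathbb Z_0^b)$ is dense in its span $E$. Otherwise, by Kronecker's theorem, some nonzero $f\in E$ has integer inner product with the whole group. Since $E\subseteq W^\perp$, this $f$ equals $\langle f,u_a\rangle$ on $\mathcal X_a$. It is then nonconstant and lattice-valued, contrary to assumption.

A dense subgroup of $E$ is generated by its elements of norm at most $\varepsilon$, as one sees by approximating points along a segment. The kernel of $U$ also consists of vectors with $\|U(z)\|\le\varepsilon$. Hence $\mathbb Z_0^b$ has generators $z^1,\dots,z^p$ with $\|U(z^l)\|\le\varepsilon$. Write

$$(s\mathbb P_{\rm in}(\mathcal X_a))_{a=1}^b=z^0+\sum_l\alpha_lz^l,\qquad z^0\in\mathbb Z^b,\quad\alpha_l\in[0,1).$$

Apply Lemma 1 to two-point distributions on $\{0,z^l\}$ with feature map $U$. This gives Bernoulli variables $\beta_l$ with means $\alpha_l$ such that $U(\Delta)$ is $C\varepsilon$-sub-Gaussian, where $\Delta=\sum_l(\beta_l-\alpha_l)z^l$. The vector $\Delta$ is centered, and each $s\mathbb P_{\rm in}(\mathcal X_a)+\Delta_a$ is an integer. Also $\|\Delta\|_1\le R:=1+\sum_l\|z^l\|_1$, which does not depend on $n$.

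*Realizing the counts.* We have $u_a\in\phi(x)+W$ for $x\in\mathcal X_a$. So there is a finitely supported signed measure with mass $1$ on $\mathcal X_a$, mass $0$ on every other class, and kernel mean within $\varepsilon/(2R)$ of $u_a$. Replace each of its unit atoms by $\mathbb P_{\rm in}$ conditioned on a small fixed open neighborhood within the same class. These neighborhoods have $\mathbb P_{\rm in}$-mass bounded below for large $n$. We obtain signed measures $\zeta_a$ with the same class masses and

$$\|\zeta_a\phi-u_a\|\le\varepsilon/R,\qquad|\zeta_a|\le R'\,\mathbb P_{\rm in},$$

where $R'$ does not depend on $n$.

For large $n$, the measure $\pi=s\mathbb P_{\rm in}+\sum_a\Delta_a\zeta_a$ dominates $\frac s2\mathbb P_{\rm in}$. It has total mass $s$, integer mass on each class, and mean $s\mathbb P_{\rm in}$. Stratify it by Lemma 3 and round by Lemma 1. The resulting coreset is unbiased, and

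$$s(\mathbb P_{\rm out}-\mathbb P_{\rm in})\phi=U(\Delta)+\sum_a\Delta_a(\zeta_a\phi-u_a)+(s\mathbb P_{\rm out}-\pi)\phi .$$

The middle term is centered with norm at most $\varepsilon$, and the other two are $C\varepsilon$-sub-Gaussian. By Hölder's inequality, the sum is $C\varepsilon$-sub-Gaussian. Let $\varepsilon=\varepsilon_n\to0$ sufficiently slowly.

**Proof of (c).** If $f$ takes values in $a+\mathbb Z$, then $s(\mathbb P_{\rm out}f-\mathbb Pf)$ lies in the deterministic set $s(a-\mathbb Pf)+\mathbb Z$. The function $f$ is bounded, continuous, and nonconstant on the support of $\mathbb P$. So $s(\mathbb P_{\rm in}f-\mathbb Pf)$ converges in law to a nondegenerate Gaussian.

Pass to a subsequence along which $s(a-\mathbb Pf)$ converges modulo one. Along it, the distance from $s(\mathbb P_{\rm in}f-\mathbb Pf)$ to that set exceeds $1/4$ with probability bounded away from zero. On this event, $s|\mathbb P_{\rm out}f-\mathbb P_{\rm in}f|>1/4$ for every coreset. ∎
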